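# Frozen states and short cycles of sequence processing neural networks with finite connectivity

Claude

*Autonomous unpublished manuscript*

## Abstract

The zero-temperature mean-field theory of a network storing a sequence of $\alpha N$ patterns has a frozen solution without recall, which was reported to disappear under any dilution. We ask whether the network really has frozen states, and how many. For binary patterns and static symmetric dilution, with any $\alpha>0$ and connectivity $0<c\le1$, we prove that with probability tending to one there are states without recall in which only $o(N)$ neurons change during any fixed number of steps. For the Gaussian version of the network (Gaussian patterns, dilution represented by static Gaussian noise, self-couplings kept) we obtain the joint limit law of the numbers of exact cycles of bounded length. They are conditionally independent Poisson variables with explicit lognormal means. In that version, fixed points exist with a limiting probability strictly between $0$ and $1/2$, which increases with the dilution.

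## 1 Introduction

Networks whose Hebbian synapses link each pattern to the next one have no energy function, and their behavior near saturation has mainly been studied by dynamic mean-field theory. Düring, Coolen and Sherrington [1] solved the fully connected case and found the same storage capacity as in the layered feed-forward network [2]. Theumann [3] included symmetric dilution with finite connectivity $c$ (see also [4]) and compared the two architectures. One difference remained. At zero temperature and without recall, the recurrent network has a solution with persistent correlation $q=1$. According to [3], this frozen solution exists only for $c=1$.

A solution of the mean-field equations need not correspond to any state of a finite network. It is therefore natural to ask whether the frozen states exist, how many there are, and what dilution does to them.

The attractors of sequence processing networks have been simulated [5]. The closest analytical work concerns couplings with no stored patterns [6–9]. For fully asymmetric couplings, the *mean* number of cycles of a given length stays of order one, and Bastolla and Parisi [8] proposed a random-map picture on the basis of an annealed approximation. Hwang et al. [9] computed the means for general lengths, conjecturing that a saddle point with uncorrelated states dominates. For sparse Boolean networks, the distribution of the number of fixed points has been related to short loops of the graph [10]. We know of no limit law for these counts in a dense Hebbian network.

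We prove here that almost frozen states exist in the diluted network at every connectivity. For its Gaussian version we determine the full limit law of the numbers of short cycles. The proof conditions on the orthogonal conjugacy class of the coupling matrix, and its outcome resembles that of small subgraph conditioning [11], with traces of powers in place of loop counts.

Sec. 2 defines the model and states the results, Sec. 3 contains the proofs, and Sec. 4 gives the conclusions.

## 2 The model

### 2.1 Defining relations

Fix $\alpha>0$ and $0<c\le1$, and put $p=\lfloor\alpha N\rfloor$ and $\Delta^2=\alpha(1-c)/c$. Let $\xi$ be the $N\times p$ matrix with entries $\xi_i^\mu/\sqrt N$, and let $S$ be the cyclic shift $Se_\mu=e_{\mu+1}$. The fully connected couplings are $J^0=\xi S\xi^T$. We consider two networks.

* In the **diluted network** of [3], the $\xi_i^\mu=\pm1$ are independent and unbiased, and $J^d_{ij}=c_{ij}J^0_{ij}/c$. The $c_{ij}=c_{ji}$ are independent Bernoulli variables of mean $c$ for $i<j$, and $c_{ii}=0$.
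* In the **Gaussian network**, $J=\xi S\xi^T+\Delta W$, where all entries of $\xi$ and of the $N\times N$ matrix $W$ are independent $\mathcal N(0,1/N)$ variables. The second term is the usual representation of dilution by static noise [3,12].

The states $\sigma\in\{\pm1\}^N$ evolve in parallel by $\sigma(t+1)=\operatorname{sgn}J\sigma(t)$, or by the same rule with $J^d$. The overlaps and the correlation function are
$$m=\xi^T\sigma/\sqrt N\in\mathbb R^p,\qquad C(s,s')=\sigma(s)\cdot\sigma(s')/N .$$
Below, $|\cdot|$ is the Euclidean or Hilbert–Schmidt norm and $\|\cdot\|$ the operator norm. The positive constants $C,c_0$ do not depend on $N$ and may change from line to line.

### 2.2 The frozen solution

Put $\theta=2/\pi$ and
$$K(x)=\Delta^2x+\frac{\alpha x}{1-x}.$$
Let $g=G^2\in(0,1)$, with $G>0$, be the unique root of $K(g)=\theta$, and define
$$\rho=\frac1{1-g},\qquad v=\alpha\rho+\Delta^2,\qquad\text{so that}\quad gv=\theta. \tag{1}$$
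These are the zero-temperature equations of [3] without recall, for the response $G$ and the variance $v$ of the local field.

Eq. (41) of [3] can be written as $q=\frac2\pi\arcsin(\alpha\rho q/v)$, and it excludes $q=1$ when $c<1$. However, the average over the $c_{ij}$ in Eq. (5) of [3] is taken separately at each time step, as if the connections were redrawn. For static connections the noise covariance $\Delta^2\delta_{ss'}$ should read $\Delta^2C(s,s')$, and the equation becomes $q=\frac2\pi\arcsin q$ for every $c$. This suggests the following result. Let $\nu$ be the law of $|\mathcal N(0,v)|$.

**Theorem 1.** *In the diluted network, for every $\alpha>0$ and $0<c\le1$, there are initial states $\sigma(0)$, depending on the disorder, such that in probability as $N\to\infty$*
$$\max_\mu|m_\mu|\to0,\qquad \sum_\mu m_\mu^2\to\alpha\rho,\qquad C(s,s')\to1\ \text{ for all fixed }s,s'.$$
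*Here $m$ refers to $\sigma(0)$, and zero fields may be resolved by any rule. The empirical law of the aligned fields $\sigma_i(0)(J^d\sigma(0))_i$ tends to $\nu$.*

The layered network, with ties broken by fair coins, has no such states. For a fixed input, reversing all patterns at one site of one layer shows that $\sigma(1)$ and $\sigma(2)$ are independent and uniform. For small $\epsilon$, a union bound over the $2^N$ inputs then excludes $C(0,1),C(0,2)\ge1-\epsilon$. So dilution does not remove this difference between the two architectures.

### 2.3 The number of cycles

The dynamics of the Gaussian network almost surely commutes with $\sigma\to-\sigma$, so it acts on pairs $\{\sigma,-\sigma\}$. For $\tau=\pm1$, let $Z_L^\tau$ be the number of cycles of this action that have minimal period $L$ and satisfy $\sigma(L)=\tau\sigma(0)$. The number of fixed points is $2Z_1^+$.

Define $\lambda_+>1>\lambda_-\ge0$ and the coefficients $f_\ell$ by
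$$F(x)=\frac1{1-K(x)}=\frac{1-x}{(1-\lambda_+x)(1-\lambda_-x)}=\sum_{\ell\ge0}f_\ell x^\ell .$$
Then $\lambda_+g<1$, and $\ln F(x)=\sum_{\ell\ge1}d_\ell x^\ell/\ell$ with $d_\ell=\lambda_+^\ell+\lambda_-^\ell-1$. Put
$$\eta=\frac{g\Delta^2}{v},\qquad \kappa_L=\frac{[1-(\lambda_+g)^L]\,[1-(\lambda_-g)^L]}{1-\eta^L}.$$
Let $T_1,T_2,\dots$ be independent Gaussian variables. The variance of $T_\ell$ is $\ell d_\ell$, and its mean is $d_{\ell/2}$ for even $\ell$ and $0$ for odd $\ell$.

**Theorem 2.** *In the Gaussian network, for every $\alpha>0$ and $0<c\le1$, the traces $\operatorname{Tr}J^\ell$ and the counts $Z_L^\tau$ converge jointly in finite-dimensional distributions. The traces converge to the $T_\ell$. Given all the $T_\ell$, the limiting counts are independent Poisson variables with means*
$$\Lambda_L^\tau=\frac{\kappa_L}{2L}\exp\sum_{n\ge1}\frac{\tau^nG^{nL}}{n}\,T_{nL}. \tag{2}$$

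For $L=1$ and $\tau=1$, the exponent has mean $s^2/2$ and variance $s^2=\ln F(g)=\ln\frac{\pi}{\pi-2}\approx1.012$. Hence, with $Y$ a standard Gaussian variable,
$$\Lambda_1^+=\frac\kappa2\,e^{sY-s^2/2},\qquad \kappa=\frac{\kappa_1}{1-\theta}=\frac{\rho+(1-c)/c}{\rho^2+(1-c)/c}. \tag{3}$$
The width $s$ depends on neither $\alpha$ nor $c$.

A fixed point exists with limiting probability $1-\mathbb Ee^{-\Lambda_1^+}\in(0,\frac12)$. When $c$ decreases, so do $\rho$ and
$$\frac1\kappa-1=\frac{\rho(\rho-1)}{\rho+(1-c)/c}.$$
This probability therefore increases with the dilution, while $\kappa$ goes from $\pi\alpha/(\pi\alpha+2)$ at $c=1$ to $1$ as $c\to0$.

## 3 Counting the periodic states

Secs. 3.1–3.3 concern the Gaussian network and prove Theorem 2. Theorem 1 is deduced in Sec. 3.4.

### 3.1 The coupling matrix

**Lemma 1.** *There are constants $r\in(G,1)$ and $C$ with the following properties.*

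*(a) With probability tending to one, $\|J^\ell\|\le Cr^{-\ell}$ for all $\ell$.*

*(b) The random variables $\sum_{\ell,m\ge0}r^{\ell+m}\,|\operatorname{Tr}J^\ell(J^m)^T-Nf_\ell\delta_{\ell m}|$ are tight.*

*(c) The traces $\operatorname{Tr}J^\ell$ converge jointly in law to the $T_\ell$.*

For matrices with independent entries, the analogue of (c) is known; see [13].

**Proof.** Fix $G<r<r'<\lambda_+^{-1/2}$.

*Norms.* We use strong asymptotic freeness [14, Sec. 4.2]. Take a self-adjoint polynomial in independent GOE matrices and deterministic matrices of bounded norm. Almost surely for large size, its spectrum lies within any fixed distance of the spectrum obtained when the GOE matrices are replaced by free semicircular elements. Normalized traces are also asymptotically those of the free model.

Regard $\xi$ and $W$ as blocks of GOE matrices. Then $\|J^\ell\|\le\|j^\ell\|+o(1)$, where $j$ is the free sum of two elements. One is circular of variance $\Delta^2$. The other has free $*$-cumulants $N^{-1}\operatorname{Tr}(S^{\pm1}\cdots S^{\pm1})$.

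We may bound $\|j^\ell\|$ in the standard realization $j=a+b+\hat S$ on the full Fock space over $\mathbb C^p\oplus\mathbb C^2$ [15, Lectures 12–13]. Writing $\alpha$ for $p/N$, and $e',e''$ for the basis of $\mathbb C^2$:

* $a$ creates the vector $\sqrt\alpha\,e_1+\Delta e'$;
* $b$ annihilates the vector $\sqrt\alpha\,e_{-1}+\Delta e''$;
* $\hat S$ applies $S\oplus0$ to the first tensor factor and kills the vacuum.

We have $b\hat S^na=0$ for $0\le n<p-2$. So for fixed $\ell$ and large $p$,
$$j^\ell=\sum_{i+n+i'=\ell}a_i\hat S^nb_{i'} .$$
Here $a_0=b_0=1$, $a_i$ is the sum of the words of length $i$ in $a,\hat S$ that end in $a$, and $b_i$ is the sum of the words of length $i$ in $b,\hat S$ that begin with $b$.

The operators $\hat S^{n-1}a$ create orthogonal vectors whose squared norms are the Taylor coefficients of $K$. Since $a_i=\sum_n\hat S^{n-1}a\,a_{i-n}$, induction gives $a_i^*a_i=f_i\le\lambda_+^i$, and likewise $b_ib_i^*=f_i$. Therefore $\|j^\ell\|\le(\ell+1)^2\lambda_+^{\ell/2}$. Also $j^\ell$ has zero vacuum expectation for $\ell\ge1$.

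Choose $\ell$ so that this bound is below $\frac14(r')^{-\ell}$. By Gaussian concentration there is a Lipschitz cutoff $\chi(\xi,W)$ that equals $1$ outside an event of probability $e^{-c_0N}$, and on whose support
$$\|\xi\|,\|W\|\le C,\qquad \|J^\ell\|\le\tfrac12(r')^{-\ell}.$$
This proves (a), and it bounds $R(z)=(1-zJ)^{-1}$ for $|z|\le r'$. All expectations in the rest of this proof carry the cutoff, whose derivatives contribute exponentially small terms. By the Poincaré inequality, every unnormalized trace below has bounded variance.

*Mean traces.* Write $\langle\cdot\rangle=N^{-1}\operatorname{Tr}$, and for $|z|,|w|\le r'$ put
$$\phi(z,w)=\mathbb E\langle R(z)R(w)^T\rangle,\qquad x_n(z,w)=\mathbb E\langle\xi S^n\xi^TR(z)R(w)^T\rangle .$$
Let $\phi_0(z)=\phi(z,0)$, $t_n(z)=x_n(z,0)$, and $\delta_n=\mathbf 1\{p\text{ divides }n\}$. Gaussian integration by parts, together with $R=1+zJR$, gives, uniformly in $n$,
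$$x_n=\phi\,[\alpha\delta_n+zt_{n+1}(z)]+w\phi_0(w)\,x_{n-1}+O(1/N),$$
$$\phi=\phi_0(w)+zx_1+\Delta^2zw\,\phi\,\phi_0(w)+O(1/N).$$
We know that $\phi_0\to1$, because $\langle J^\ell\rangle\to0$ for $\ell\ge1$. Since $r'<1$, the recursions can be iterated. At $w=0$ they give $\phi_0=1+O(1/N)$ and $t_n=\alpha\sum_{i\ge0}z^i\delta_{n+i}+O(1/N)$. For general $w$ and $0\le n\le p/2$ they then give
$$x_n=\frac{\alpha\phi\,w^n}{1-zw}+O(1/N),\qquad \phi=F(zw)+O(1/N). \tag{4}$$
The variance bound and Cauchy's formula on $|z|=|w|=r'$ yield (b).

*Fluctuations.* Let $\Phi=\exp(i\sum_ms_m\operatorname{Tr}J^m)$, with a finite sum, and let $\Theta_n=\operatorname{Tr}\xi S^n\xi^TR(z)$. The derivative of $\operatorname{Tr}J^m$ with respect to $\xi$, in the direction $R^T\xi S^{-n}$, is
$$m\operatorname{Tr}\xi S^{n-1}\xi^TR\,(J^{m-1})^T+m\operatorname{Tr}\xi S^{n+1}\xi^TR\,J^{m-1}.$$
For $1\le n<p/2$ the second term is $o(N)$, by (4) at $w=0$. For the same reason $\Theta_{n+1}(\langle R\rangle-1)\to0$ in $L^1$. Integration by parts therefore gives
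$$\mathbb E\,\Theta_n\Phi=z\,\mathbb E\,\Theta_{n+1}\Phi+\Big(zx_{n-1}(z,z)+i\sum_mms_m[w^{m-1}]x_{n-1}(z,w)\Big)\mathbb E\Phi+o(1),$$
where $[w^{m-1}]$ extracts a Taylor coefficient. Similarly,
$$\mathbb E\operatorname{Tr}(\Delta WR)\,\Phi=\Delta^2\Big(zF(z^2)+i\sum_mms_m[w^{m-1}]F(zw)\Big)\mathbb E\Phi+o(1).$$
Iterate the first identity, add the second, and use (4). With $\Psi(x)=K'(x)F(x)=\sum_\ell d_\ell x^{\ell-1}$, we obtain
$$\mathbb E\operatorname{Tr}(JR)\,\Phi=\Big(z\Psi(z^2)+i\sum_mms_m[w^{m-1}]\Psi(zw)\Big)\mathbb E\Phi+o(1).$$
The coefficient of $z^{\ell-1}$ reads $\mathbb E[\Phi\operatorname{Tr}J^\ell]=(\mathbb ET_\ell+i\ell d_\ell s_\ell)\mathbb E\Phi+o(1)$. These differential equations determine the limiting characteristic function, which proves (c). ∎

### 3.2 The macroscopic observables

Let $P$ be a fixed $k\times k$ signed permutation matrix. Call $X\in\{\pm1\}^{N\times k}$ a *solution* if no two of its columns are equal up to sign and
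$$X=\operatorname{sgn}H,\qquad H=JXP.$$
Suppose that $P$ has $n_{L,\tau}$ cycles of length $L$ and sign product $\tau$. Each cycle of the network offers $2L$ starting states, so the number of solutions is
$$\prod_{L,\tau}(2L)^{n_{L,\tau}}\,(Z_L^\tau)_{n_{L,\tau}}, \tag{5}$$
where $(Z)_n$ is the falling factorial.

For any real $N\times k$ matrices $Y,H$, put
$$e=\frac{Y-GH}{\sqrt{1-\theta}},\qquad h=\frac H{\sqrt v},\qquad \omega(Y,H)=\frac1N(e,h)^T(e,h).$$
Thus $\omega=1$ means $Y^TY/N=1$, $Y^TH/N=Gv$ and $H^TH/N=v$, with scalars standing for multiples of the identity.

**Lemma 2.** *For every $\epsilon>0$, the expected number of solutions with $|\omega(X,H)-1|\ge\epsilon$ tends to zero. For $k=1$ and $P=1$ there is also an $L_0=L_0(\epsilon)$ such that the same holds for the solutions violating any of*
$$\big||m|^2-\alpha\rho\big|\le\epsilon,\qquad \sum_\mu\big(|m_\mu|-L_0/\sqrt N\big)_+^2\le\epsilon,\qquad d_{BL}\Big(\frac1N\sum_i\delta_{|H_i|},\nu\Big)\le\epsilon, \tag{6}$$
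*where $d_{BL}$ is the bounded Lipschitz distance.*

**Proof.** *Change of measure.* There are polynomially many matrices $Q=X^TX/N$. For each of them, of rank $n$, fix an $n\times k$ matrix $D$ with $D^TD=Q$. Write $X=\hat XD$, where $\hat X^T\hat X=N$.

The matrices $M=\xi^T\hat X/\sqrt N$ and $\Omega=\hat X^TW\hat X/N$ have independent $\mathcal N(0,1/N)$ entries. Set
$$B=M^TSM+\Delta\Omega,\qquad V=M^TM+\Delta^2 .$$
Given $M$ and $\Omega$, the matrix $J\hat X$ has the law of $\hat XB+\Pi U$. Here $\Pi$ projects orthogonally to the columns of $X$, and $U$ has independent $\mathcal N(0,V)$ rows. We may impose $c_0\le V\le C$ and $|\Omega|\le C$, because for suitable constants these bounds fail with probability at most $4^{-kN}$.

The Gaussian matrix $\hat X^TU/N$ is independent of $\Pi U$. It lies within $N^{-2}$ of $B$ with probability at least $N^{-C}\exp(-\frac N2\operatorname{tr}BV^{-1}B^T)$. When it does, $H'=UDP$ differs from $H$ by at most $1/N$ in each entry. We may thus replace $H$ by $H'$ and impose this event, at the cost of the reciprocal of that lower bound.

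Cover the possible values of $BV^{-1}$, to accuracy $C/N$, by polynomially many matrices $\Gamma$. Multiplying each by a suitable $e^{s/p}$, $s\in[0,1]$, keeps the $p$-th powers of its eigenvalues away from the unit circle. So we may assume $|\det(1-\Gamma^p)|\ge c_0$. When $|BV^{-1}-\Gamma|\le C/N$,
$$\exp\Big(\tfrac N2\big[\operatorname{tr}BV^{-1}B^T-|M|^2-|\Omega|^2\big]\Big)\le C\exp\Big(-\tfrac N2\big[|M-SM\Gamma^T|^2+|\Omega-\Delta\Gamma|^2\big]\Big).$$
The map $M\mapsto M-SM\Gamma^T$ has determinant $\det(1-\Gamma^p)$.

Let $\tilde{\mathbb P}$ be the law under which $M-SM\Gamma^T$ and $\Omega-\Delta\Gamma$ have independent $\mathcal N(0,1/N)$ entries, with $U$ as before. This law does not depend on $X$. The expectation in the lemma is therefore at most $o(1)+N^C\max_{Q,\Gamma}\tilde{\mathbb E}\mathcal N$. Here $\mathcal N$ counts the $X$ with Gram matrix $Q$ that violate the conclusion, obey the bounds above, and satisfy
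$$|BV^{-1}-\Gamma|\le C/N,\qquad |\hat X^TU/N-B|\le N^{-2},\qquad X_{ia}H'_{ia}\ge-1/N\ \text{ for all }i,a. \tag{7}$$

The rows of $H'$ have covariance $\Sigma=P^TD^TVDP\ge c_0P^TQP$. Let $n_0$ be the number of entries with $|H'_{ia}|\le1/N$. Then $\mathcal N\le2^{n_0}$ and $\tilde{\mathbb E}[4^{n_0}\mid M,\Omega]\le C$. By the Cauchy–Schwarz inequality it is enough to show that $\tilde{\mathbb P}(\mathcal N>0)$ decays faster than every power of $N$. In doing so we may assume $n_0\le N^{1/4}$.

*Nearly parallel states.* Let $d=\frac N2\min_{a\ne b}(1-|Q_{ab}|)\ge1$, attained at $(a,b)$. The corresponding $2\times2$ block of $\Sigma$ has determinant at least $c_0d/N$. So the numbers of sign agreements and of sign disagreements between columns $a$ and $b$ of $H'$ are binomial, each with mean at least $c_0\sqrt{dN}$.

By (7), one of these numbers is at most $d+N^{1/4}$. If $d\le\delta N$ for a small constant $\delta$, this has probability at most $e^{-c_0\sqrt N}$. We may therefore assume $|Q_{ab}|\le1-2\delta$ for all $a\ne b$.

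*Single-site relations.* Write $\approx$ for equality to any prescribed accuracy, outside an event of exponentially small probability. We have
$$\Omega\approx\Delta\Gamma,\qquad (M-SM\Gamma^T)^T(M-SM\Gamma^T)\approx\alpha .$$
With $B\approx\Gamma V$, these give $M^TSM\approx\Gamma M^TM$, and then $M^TM\approx\alpha+\Gamma M^TM\Gamma^T$.

Let $\mathsf G=\operatorname{diag}\sqrt{\theta/\Sigma_{aa}}$. The law of large numbers for the rows of $U$ gives
$$D^T\Gamma V\approx X^TU/N\approx\mathsf GP^TD^TV,$$
so $D^T\Gamma\approx\mathsf GP^TD^T$. Thus $\mathcal R=D^TM^TMD$ satisfies
$$\mathcal R\approx\alpha Q+\mathsf GP^T\mathcal RP\,\mathsf G,\qquad \Sigma=P^T(\mathcal R+\Delta^2Q)P,\qquad Q_{ab}\approx\frac2\pi\arcsin\frac{\Sigma_{ab}}{\sqrt{\Sigma_{aa}\Sigma_{bb}}}. \tag{8}$$

Consider the exact form of (8). The diagonal entries of $\mathcal R$ form periodic orbits of the nondecreasing map $x\mapsto\alpha+\theta x/(x+\Delta^2)$. Its only positive periodic point is $\alpha\rho$. Hence $\Sigma_{aa}=v$ and $\mathsf G=G$.

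Let $r_*$ and $q_*$ be the largest off-diagonal moduli of $\mathcal R$ and $Q$. The first equation gives $r_*\le\alpha\rho q_*$, and the others then give $q_*\le\frac2\pi\arcsin q_*$. Since $q_*<1$, we conclude that $q_*=0$.

By compactness, $Q\approx1$ and $\mathcal R\approx\alpha\rho$. It follows that $H^TH/N\approx\Sigma\approx v$ and $X^TH/N\approx\mathsf G\Sigma\approx Gv$, which is the first claim.

For $k=1$ and $P=1$, take $D=1$, so that $M=m$ and $\Gamma\approx G<1$. Under $\tilde{\mathbb P}$ the vector $M$ is centered Gaussian with covariance at most $C/N$. Gaussian concentration of its distance to the cube $[-L_0/\sqrt N,L_0/\sqrt N]^p$ gives the second condition in (6). The first follows from $\mathcal R\approx\alpha\rho$, and the third from the law of large numbers for $H'$. ∎

### 3.3 The factorial moments

**Lemma 3.** *Let $A=A_N$ be deterministic matrices that satisfy the bound in Lemma 1(a), and for which the sum in Lemma 1(b) is bounded. Let $J=OAO^T$, with $O$ Haar distributed in $O(N)$. For small enough $\epsilon$, depending only on $k$ and these bounds, the expected number of solutions with $|\omega-1|<\epsilon$ is*
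$$(1+o(1))\prod_{L,\tau}\Big[\frac{\kappa_L}{\det(1-\tau G^LA^L)}\Big]^{n_{L,\tau}}.$$

**Proof.** *An exact formula.* Consider three laws for the pair $(Y,H)$:

* under $\mu_0$, the entries of $e$ and $h$ are independent standard Gaussians;
* under $\mu_*$, $h$ is standard Gaussian and $Y=\operatorname{sgn}h$;
* under $\mu_A$, $e$ is standard Gaussian and independent of $O$, and $H=JYP$.

In the last case $Y=\sqrt{1-\theta}\,\mathcal L^{-1}e$, where $\mathcal LY=Y-GJYP$. Hence, with $\beta^2=\theta/(1-\theta)=F(g)-1$,
$$\beta h=\sum_{\ell\ge1}G^\ell J^\ell eP^\ell,\qquad \det\mathcal L=\prod_{L,\tau}\det(1-\tau G^LA^L)^{n_{L,\tau}}>0. \tag{9}$$
Let $n_0$ and $n_A$ now denote the densities of $\zeta=\sqrt N(\omega-1)$ under $\mu_0$ and $\mu_A$. We check below that $n_A$ exists and is continuous.

Let $p_Y$ be the law of $JYP$ for fixed $Y$, and let $p_0$ be the law of $H$ under $\mu_0$. If $\varphi$ is the Gaussian density with variance $1-\theta$ per entry, then
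$$\mu_A=\det\mathcal L\ \varphi(Y-GH)\,dY\,p_Y(dH),\qquad \mu_0=\varphi(Y-GH)\,dY\,p_0(dH).$$
Both laws are invariant under $O(N)$, so $d\mu_A/d\mu_0=n_A(\zeta)/n_0(\zeta)$. Thus $p_Y=(\det\mathcal L)^{-1}(n_A/n_0)\,p_0$ on the region $|\omega-1|<\epsilon$. This holds for almost every $Y$, and by weak continuity for every $Y$. Summing over $Y=X\in\{\pm1\}^{N\times k}$, the expected number of solutions in this region is exactly
$$\frac1{\det\mathcal L}\ \mathbb E_{\mu_*}\Big[\frac{n_A(\zeta)}{n_0(\zeta)}\,;\ |\zeta|<\epsilon\sqrt N\Big]. \tag{10}$$

*Passage to the limit.* Under $\mu_A$ we may set $O=1$ when computing the law of $\zeta$. By (9) and the hypotheses, $\mathbb E\zeta=O(N^{-1/2})$. A linear form $t\cdot\zeta$ equals $N^{-1/2}e^TK_te$ plus a constant, for a symmetric operator with $\|K_t\|\le C|t|$.

We also have $|K_t|^2\ge c_0N|t|^2$. Indeed, $\mathcal L$ and its inverse are bounded, and as a form in $Y$ the operator has blocks that are linear combinations of $1,A,A^T,A^TA$. These four matrices are uniformly linearly independent in the normalized Hilbert–Schmidt norm, because
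$$\langle A\rangle,\langle A^2\rangle,\langle A^2A^T\rangle\to0,\qquad \langle A^TA\rangle\to f_1>0,$$
$$\langle(A^TA)^2\rangle\ge\langle A^2(A^2)^T\rangle\to f_2=f_1^2+\alpha .$$

So a positive fraction of the eigenvalues of $K_t$ have modulus at least $c_0|t|$. The characteristic function of $\zeta$ is therefore bounded by $(1+c_0|t|^2/N)^{-c_0N}$. Pass to a subsequence on which the covariance converges. Fourier inversion shows that $n_A$ is continuous and converges uniformly to a nondegenerate centered Gaussian density $\bar n_A$.

Under $\mu_0$ and $\mu_*$ the rows are independent and $\zeta$ is centered. Let $\bar n_0$ and $\bar n_*$ be the limiting Gaussian densities. The second lives on the subspace determined by $|Y^a|^2=N$ for all columns $a$.

For any $\delta>0$, if $\epsilon$ is small enough and $|\zeta|\le\epsilon\sqrt N$, then
$$n_A\le Ce^{\delta|\zeta|^2}\bar n_A,\qquad n_0\ge c_0e^{-\delta|\zeta|^2}\bar n_0,\qquad \mu_*(\text{unit ball at }\zeta)\le Ce^{\delta|\zeta|^2}\bar n_*(\zeta),$$
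the last for $\zeta$ in that subspace. The second bound follows from the explicit Wishart density. The other two are Chernoff bounds, obtained by tilting with $e^{t\cdot\zeta}$, $t=\operatorname{Cov}(\zeta)^{-1}\zeta$, and expanding the logarithmic moment generating function to second order. For the first, note that the tilted $e$ is Gaussian with covariance between $1/2$ and $2$, so the same Fourier estimate bounds the tilted density.

If $I=\int\bar n_A\bar n_*/\bar n_0$ is finite, its exponent is negative definite. The three bounds then give uniform integrability, and the expectation in (10) tends to $I$. It remains to compute $I$.

*The Gaussian integral.* Entries of $\zeta$ that involve two different columns $a\ne b$ have the same law under $\bar n_*$ and $\bar n_0$. Under both they are independent of the remaining entries. They therefore integrate out, leaving the marginal of $\bar n_A$ on
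$$x_a=\frac{|e^a|^2-N}{\sqrt N},\qquad y_a=\frac{e^a\cdot h^a}{\sqrt N},\qquad z_a=\frac{|h^a|^2-N}{\sqrt N}.$$

Under $\bar n_0$ these variables are independent, with variances $2,1,2$. Under $\bar n_*$ the $z_a$ have the same law, and
$$\operatorname{Cov}(x_a,z_a)=0,\qquad \operatorname{Cov}(y_a,z_a)=-\beta .$$
This follows from $\mathbb E|h|=\sqrt\theta$ and $\mathbb E|h|^3=2\sqrt\theta$ for a standard Gaussian $h$. So $y=y'-\beta z/2$, with $(x,y')$ independent of $z$.

Under $\bar n_A$, apply Wick's formula to (9), using $\langle A^\ell(A^m)^T\rangle\to f_\ell\delta_{\ell m}$. The pair $(x,y)$ has the same law as under $\bar n_0$. Moreover $\operatorname{Cov}(z,y)=2\mathsf B$, where
$$\beta^3\mathsf B^T=\sum_{\ell,n\ge1}f_{\ell+n}\,g^{\ell+n}\,\bar P^\ell$$
and $\bar P$ is $P$ with its signs removed. Hence, for some matrix $\mathsf A$, the vector $z-\mathsf Ax-2\mathsf By$ is independent of $(x,y)$. Call its density $\bar n$. All other factors cancel, and
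$$I=\mathbb E_{x,y'}\int\bar n\big((1+\beta\mathsf B)z-\mathsf Ax-2\mathsf By'\big)\,dz=|\det(1+\beta\mathsf B)|^{-1}.$$

Finally,
$$1+\beta\mathsf B^T=\beta^{-2}\sum_{m\ge1}f_mg^m(1+\bar P+\dots+\bar P^{m-1}).$$
An eigenvalue $u$ of $\bar P$ gives, by (1), the eigenvalue
$$\frac{F(g)-F(ug)}{\beta^2(1-u)}=\frac{1-\eta u}{(1-\lambda_+gu)(1-\lambda_-gu)},$$
understood by continuity at $u=1$. The product over the $L$-th roots of unity is $1/\kappa_L$. So $I=\prod\kappa_L^{n_{L,\tau}}$, whichever subsequence was chosen. ∎

**Proof of Theorem 2.** The law of $J$ is invariant under orthogonal conjugation. Write $J=OAO^T$, where $A$ has the law of $J$ and is independent of $O$.

By Lemma 1, the hypotheses of Lemma 3 hold with probability arbitrarily close to one, for suitable bounds. By Lemma 2 and Markov's inequality, the conditional expectation given $A$ of the number of solutions omitted in Lemma 3 tends to zero in probability.

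In view of (5), every mixed factorial moment of the $Z_L^\tau$ given $A$ differs by $o(1)$, in probability, from that of independent Poisson variables with means
$$\frac{\kappa_L}{2L\det(1-\tau G^LA^L)}=\frac{\kappa_L}{2L}\exp\sum_{n\ge1}\frac{\tau^nG^{nL}}n\operatorname{Tr}A^{nL}.$$
These means are tight, so the method of moments applies to the conditional laws. Lemma 1(b) controls the tail of the series, and Lemma 1(c) gives the limit (2) jointly with the traces. ∎

### 3.4 The diluted network

We now prove Theorem 1 by Lindeberg's replacement method, in the spirit of [16].

*An energy function.* Fix $\epsilon>0$ and a large $L_0$. Let $\mathcal K$ be the set of triples $(\sigma,y,u)$ such that:

* $\sigma\in\{\pm1\}^N$, and $y\in\mathbb R^p$ and $u\in\mathbb R^N$ have coordinates in a fixed fine grid in $[-L_0,L_0]$;
* $\big||y|^2/N-\alpha\rho\big|\le\epsilon$;
* the empirical law of the $\sigma_iu_i$ is within $\epsilon$ of $\nu$.

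Thus $\ln|\mathcal K|\le CN$. For a noise matrix $E$, and with $\psi=\tanh^2$, define
$$\mathcal H=|\xi^T\sigma-y|^2+\sum_i\psi\big((\xi Sy+E\sigma-u)_i\big).$$

In the Gaussian network take $E=\Delta W$. By Theorem 2 and Lemma 2, with probability bounded below there is a fixed point satisfying (6) with any prescribed tolerance. Clip and round $\xi^T\sigma$ and $J\sigma$ to obtain $y$ and $u$. For suitable $L_0$ and grid, this gives $\min_{\mathcal K}\mathcal H\le\epsilon N$ with probability bounded below.

The function $\sqrt{\min\mathcal H}$ is $C\sqrt N$-Lipschitz in $(\xi,W)$, so its variance is bounded. Therefore
$$\mathbb E\min_{\mathcal K}\mathcal H\le\epsilon N+o(N). \tag{11}$$

We claim that (11) also holds for binary patterns, with $E_{ij}=(c_{ij}/c-1)J^0_{ij}$ for $i\ne j$ and $E_{ii}=0$. The free energy
$$\mathcal F=-\gamma^{-1}\ln\sum_{\mathcal K}e^{-\gamma\mathcal H}$$
is within $CN/\gamma$ of the minimum. It suffices to show that, for each fixed $\gamma$, the two replacements below change $\mathbb E\mathcal F$ by $o(N)$. Brackets now denote Gibbs averages.

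*The patterns.* Replace the entries of $\xi$ by binary ones, one at a time. Put $r_\mu=(\xi^T\sigma-y)_\mu$. The third derivative of $\mathcal F$ in $\xi_{i\mu}$ is bounded by $C(1+\langle|r_\mu|^3\rangle)$. We show that $\mathbb E\langle r_\mu^6\rangle\le C$ at every intermediate stage, also when one entry is multiplied by a number in $[0,1]$.

Let $\mathcal H_0$ be $\mathcal H$ with the term $r_\mu^2$ deleted and column $\mu$ of $\xi$ set to zero. Then
$$\mathcal U=\gamma(\mathcal H-\mathcal H_0)=\gamma r_\mu^2+\gamma y_{\mu-1}\sum_i\psi_i'\,\xi_{i\mu}+O\Big(\sum_i\xi_{i\mu}^2\Big),$$
where the $\psi_i'$ are bounded and independent of this column. For each triple, $r_\mu$ and the linear sum are sub-Gaussian with bounded constants. Averaging over the column therefore gives $\mathbb Ee^{-2\mathcal U}\le C$ and $\mathbb Ee^{c_0\mathcal U}\le C$.

By Jensen's inequality,
$$\langle\mathbf 1_{|r_\mu|>s}\rangle\le\min\big\{1,\ \langle\mathbf 1_{|r_\mu|>s}\,e^{-\mathcal U}\rangle_0\ e^{\langle\mathcal U\rangle_0}\big\}.$$
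The first bracket on the right has mean at most $Ce^{-c_1s^2}$ for some $c_1>0$. The event $\langle\mathcal U\rangle_0>c_1s^2/2$ has probability at most $Ce^{-c_0s^2}$. This proves the moment bound, and the total replacement error is $O(Np\,N^{-3/2})=O(\sqrt N)$.

*The connections.* Condition on the binary patterns. The derivatives of $\mathcal F$ in the entries of $E$ are bounded up to third order. Replacing the independent pairs $(E_{ij},E_{ji})$ by Gaussian pairs with the same covariance costs $C\sum_{ij}|J^0_{ij}|^3$, whose mean is $O(\sqrt N)$.

Next interpolate between this Gaussian matrix and $\Delta W$. The diagonal contributes $O(1)$. Off the diagonal, the two covariances differ by $(1-c)/c$ times
$$\mathsf C_{ij}=(J^0_{ij})^2-\alpha/N\qquad\text{and}\qquad \mathsf C'_{ij}=J^0_{ij}J^0_{ji}.$$
The corresponding second derivatives of $\mathcal F$ are two-replica Gibbs averages of finite sums of products $a_ib_j$ with bounded factors. The error is thus at most $CN(\|\mathsf C\|+\|\mathsf C'\|)+O(1)$.

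Any fixed family of distinct off-diagonal entries $\sqrt NJ^0_{ij}$ converges, with all moments, to independent $\mathcal N(0,\alpha)$ variables. Indeed, they are mutually uncorrelated normalized sums over $\mu$ of bounded terms with finite-range dependence.

In $\mathbb E\operatorname{Tr}(\mathsf C\mathsf C^T)^2$, each term with four distinct indices is therefore uniformly $o(N^{-4})$, and the other terms total $O(1/N)$. The same holds for $\mathsf C'$. Both operator norms tend to zero in mean, and the claim follows.

*Conclusion.* Apply Markov's inequality to (11) and let $\epsilon\to0$ slowly with $N$. We obtain triples with $\mathcal H=o(N)$ in probability, and with $L_0=o(\sqrt N)$. The two statements about the overlaps follow from $|\xi^T\sigma-y|^2=o(N)$.

We have $J^d=J^0+E-\operatorname{diag}J^0$, with $\|\xi\|=O(1)$ and $\|\operatorname{diag}J^0\|=o(1)$ in probability. Hence $J^d\sigma-u$ is $o(1)$ at all but $o(N)$ sites, and the law of the aligned fields tends to $\nu$.

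The norm $\|J^d\|$ is also tight. Latała's inequality [17] states that a matrix with independent centered entries satisfies
$$\mathbb E\|E\|\le C\Big[\max_i\Big(\sum_j\mathbb EE_{ij}^2\Big)^{1/2}+\max_j\Big(\sum_i\mathbb EE_{ij}^2\Big)^{1/2}+\Big(\sum_{ij}\mathbb EE_{ij}^4\Big)^{1/4}\Big].$$
Apply it to the two triangular parts of $E$, given the patterns. The first two terms are at most $C\|J^0\|$, and $\sum_{ij}(J^0_{ij})^4$ has bounded mean.

If $\sigma'$ differs from $\sigma$ at $o(N)$ sites, then $|J^d(\sigma'-\sigma)|^2=o(N)$. Since $\nu$ is concentrated on $(0,\infty)$, the state $\operatorname{sgn}J^d\sigma'$ also differs from $\sigma$ at $o(N)$ sites. Induction on time, starting from $\sigma(0)=\sigma$, gives $C(s,s')\to1$. ∎

## 4 Summary and conclusions

The frozen mean-field solution survives static dilution. In the symmetrically diluted network with binary patterns it is realized, up to $o(N)$ neurons and for any fixed time, by states with the crosstalk $\alpha\rho$ and field variance $v$ of Eq. (1). The layered network has no such states, so the two architectures remain distinct at every connectivity.

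In the Gaussian network, the number of exact fixed points stays of order one and is not self-averaging. The counts of short cycles are asymptotically Poisson given the spectrum, and they depend on the sample through $\det(1\mp G^LJ^L)$. Since $2L\Lambda_L^\tau\to1$ as $L\to\infty$, their limit law approaches that of a random map with reversal symmetry, the picture proposed in [8] for unstructured couplings. Eq. (2) gives the correction at every finite length.

We have not proved that the diluted binary network has exact fixed points. The replacement argument controls only extensive quantities, and the constants in Eq. (2) may change with the zero diagonal and the symmetry of the connections. The basins of the frozen states, and cycles whose length grows with $N$, also remain to be studied.
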